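\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A note on products of mass matrices as preconditioners\\ for the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $\log\log(1/h)$, how many multiplications by mass matrices are needed to make the finite-difference Laplacian well conditioned. The setting is the Dirichlet problem on a uniform mesh of size $h$ in the unit cube of fixed dimension $d$. Each factor is a one-dimensional mass stencil, possibly partially lumped, laid along a lattice vector and averaged over the reflections of that vector. Greif and He used $d$ such factors and lowered the condition number by a constant factor. We show that $O(\log^3(1/h))$ factors bring it down to $2$, and that $\Omega(\log^3(1/h)/\log\log(1/h))$ are necessary for any bound independent of $h$. Up to a power of $\log\log(1/h)$, the lower bound extends to all products of positive definite, reflection-symmetric constant stencils with a bounded number of points and a bounded condition number. If the factors may be ill conditioned, then $O(\log^{1+\nu}(1/h))$ of them suffice for every $\nu>0$, with a number of points that depends only on $d$ and $\nu$.
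\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the Poisson equation
\[
-\Delta u=g \quad\text{in } (0,1)^d,
\]
with Dirichlet boundary conditions. We use a uniform mesh with $n$ interior points in each direction, and write
\[
h=\frac1{n+1},\qquad N=n^d,\qquad \ell=\log\frac1h .
\]
The discrete Laplacian $A_d$ is the sum, over the $d$ coordinate directions, of the stencils
\[
\frac1{h^2}\begin{bmatrix}-1&2&-1\end{bmatrix}.
\]
We are interested in preconditioners $P$ for the conjugate gradient (CG) method that are applied by multiplication. We denote by $\kappa(PA_d)$ the ratio of the largest to the smallest eigenvalue of $PA_d$.

Greif and He \cite{GH} took for $P$ the finite element mass matrix, which is sparse and well conditioned. They proved that $\kappa(A_d)/\kappa(PA_d)$ tends to $8/3$, $9/2$ and $2^9/3^4$ for $d=1,2,3$. Thus the condition number is still of order $h^{-2}$. Their matrix is a product of $d$ one-dimensional mass matrices, one along each axis. This raises the question of what can be achieved with $L$ such factors, if each may be laid along any lattice vector and blended with the lumped mass matrix. We call these \emph{mass factors}; the definition is \eqref{eq:factor} below. A mass factor has at most $2^d+1$ nonzeros per row and condition number at most $3$.

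In this note we answer that question up to one logarithmic factor. Let $L(h,K)$ be the least number of mass factors whose product satisfies $\kappa(PA_d)\le K$. For fixed $d$, small $h$ and $2\le K\le 1/h$, we prove that
\begin{equation}\label{eq:main}
\frac{c\,\ell}{\eps^2\log(2/\eps)}\;\le\; L(h,K)\;\le\;\frac{C\,\ell}{\eps^2},
\qquad\text{where } K=h^{-\eps}.
\end{equation}
For constant $K$ the two bounds have orders $\ell^3/\log\ell$ and $\ell^3$. So multiplication by mass matrices alone can give mesh-independent convergence, but it takes about the cube of the number of levels in a multigrid hierarchy. The exponent $3$ in the lower bound persists for other well-conditioned constant stencils with a bounded number of points, even if solves with them are allowed and $N^{1-\delta}$ outlying eigenvalues are disregarded, for a fixed $\delta>0$. What forces it is the good conditioning of the factors: without that requirement the exponent can be brought arbitrarily close to $1$.

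The closest earlier work that we know of is the following. He, Liu and Wang \cite{HLW} optimize the entries of a single small stencil, for use as a multigrid smoother. Peng and Spielman \cite{PS} approximate the inverse of a symmetric diagonally dominant matrix through a chain of sparsified squares, and Cheng et al.\ \cite{CCLPT} obtain product factorizations from such chains. Those results apply to far more general matrices, but the members of the chain have polylogarithmically many nonzeros per row on average and are not constant stencils. Our upper bound uses random sampling of frequencies, an idea familiar from power sums \cite{ER} and random Cayley graphs \cite{AR}. Our lower bound is a reduction to Alon's theorem on the rank of perturbed identity matrices \cite{Alon}, which we apply to the logarithm of the preconditioner. We are not aware of an earlier superlogarithmic lower bound on the length of such products.

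In Section \ref{sec:convergence} we prove \eqref{eq:main} and its extensions. In Section \ref{sec:examples} we show that two natural choices of directions fail, and give the construction with ill-conditioned factors. Section \ref{sec:conc} contains concluding remarks.

\section{Convergence analysis}
\label{sec:convergence}

After division by $h$, the consistent and the lumped mass stencils of linear elements are $\frac16[1\;\;4\;\;1]$ and $[0\;\;1\;\;0]$. Their convex combinations are
\begin{equation}\label{eq:blend}
\frac16\begin{bmatrix}\alpha&6-2\alpha&\alpha\end{bmatrix},\qquad 0\le\alpha\le1 .
\end{equation}
To apply a wide stencil under Dirichlet conditions, we extend $u\in\mathbb R^n$ to an odd sequence of period $2(n+1)$. For $m\in\Z$ define the $n\times n$ matrix $C_m$ by $(C_mu)_j=(u_{j-m}+u_{j+m})/2$, and for $v\in\Z^d$ let $C_v=C_{v_1}\otimes\cdots\otimes C_{v_d}$. A \emph{mass factor} is a matrix
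\begin{equation}\label{eq:factor}
M(v,\alpha)=\Big(1-\frac\alpha3\Big)I+\frac\alpha3\,C_v
=\Big(1-\frac\alpha3\Big)(I+\beta C_v),\qquad \beta=\frac{\alpha}{3-\alpha}\le\frac\alpha2 .
\end{equation}
This is the stencil \eqref{eq:blend} placed at the offsets $-v,0,v$, averaged over all sign changes of the coordinates of $v$. The preconditioner of \cite{GH} is $h^2M(e_1,1)\cdots M(e_d,1)$.

More generally, a \emph{stencil matrix with $s$ terms} is a real linear combination of $I$ and at most $s$ of the matrices $C_v$. Every constant stencil that is symmetric under the coordinate reflections gives such a matrix. We place no restriction on the lengths of the vectors $v$.

Let $\cK=\{1,\dots,n\}^d$. For $k\in\Z^d$ we write $\theta=\pi hk$, and we set
\[
c_v(\theta)=\prod_{j=1}^d\cos(v_j\theta_j),\qquad \gamma(\theta)=\frac1d\sum_{j=1}^d\cos\theta_j .
\]
Logarithms are natural, $|k|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. The first lemma is standard; it follows by applying the stencils to products of sines.

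\begin{lemma}\label{lem:eigs}
The discrete sine basis, indexed by $k\in\cK$, diagonalizes $A_d$ and every $C_v$. The eigenvalues of $C_v$ are $c_v(\theta)$, and those of $A_d$ are
\[
a(k)=\frac{2d}{h^2}\big(1-\gamma(\theta)\big),\qquad 4|k|^2\le a(k)\le\pi^2|k|^2 .
\]
Moreover, $\kappa(A_d)=\cot^2(\pi h/2)\ge 1/(4h^2)$.
\end{lemma}

In particular, stencil matrices are symmetric and commute with one another and with $A_d$. The spectrum of a mass factor lies in $[1/3,1]$. Hence a product $P$ of $L$ mass factors is symmetric positive definite, and
\begin{equation}\label{eq:trivial}
\kappa(A_d)/\kappa(PA_d)\le 3^L .
\end{equation}

We first construct a good product. Fix an integer $R\ge1$ and put $H=\sum_{m=1}^R1/m$. Choose $m\in\{1,\dots,R\}$ with probability $1/(mH)$, and let $v$ be the position after $m$ steps of a simple random walk on $\Z^d$ started at the origin. For $L\ge2H$, take independent copies $v^{(1)},\dots,v^{(L)}$ of $v$ and define
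\begin{equation}\label{eq:random}
P=\prod_{i=1}^LM(v^{(i)},\alpha),\qquad \alpha=\frac{3H}{L+H}.
\end{equation}
For this value of $\alpha$ we have $\beta=H/L\le1/2$.

\begin{theorem}\label{thm:upper}
{\rm (i)} Let $2\le K\le h^{-2}$, $R=h^{-2}$ and
\[
L\ge\frac{16\,(1+2\ell)^2\log(4N)}{\log^2K}.
\]
Then $L\ge2H$, and the product \eqref{eq:random} satisfies $\kappa(PA_d)\le K$ with probability at least $1/2$.

\noindent{\rm (ii)} There is $c>0$, depending only on $d$, such that for every $1\le L\le\ell$ some product $P$ of $L$ mass factors satisfies $\kappa(A_d)/\kappa(PA_d)\ge c\,e^{cL}$.
\end{theorem}

\begin{proof}
The function $c_v(\theta)$ is the average of $e^{\ii v\cdot\theta}$ over the sign changes of $v$, and the law of the walk is invariant under these changes. Given $m$, the expectation of $c_v(\theta)$ is therefore $\gamma(\theta)^m$. Define
\[
X(\theta)=\frac1L\sum_{i=1}^Lc_{v^{(i)}}(\theta)-\frac1H\sum_{m=1}^R\frac{\gamma(\theta)^m}{m},
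\qquad
\Phi(\theta)=\sum_{m>R}\frac{\gamma(\theta)^m}{m}.
\]
Then $X(\theta)$ is a centered average of $L$ independent variables with values in $[-1,1]$. Hoeffding's inequality \cite{Hoeffding} gives
\begin{equation}\label{eq:hoeffding}
\Pr\big(|X(\theta)|\ge t\big)\le2e^{-Lt^2/2}.
\end{equation}
We have $\log(1-\gamma)=-\sum_{m\ge1}\gamma^m/m$, and $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$. Up to an additive constant, the logarithm of the eigenvalue of $PA_d$ with index $k$ is thus
\[
\log(1-\gamma)+\sum_{i=1}^L\log\big(1+\beta c_{v^{(i)}}\big)=-\Phi+HX-Y,\qquad 0\le Y\le H^2/L .
\]
Taking extrema over $k\in\cK$, we obtain
\begin{equation}\label{eq:osc}
\log\kappa(PA_d)\le\max\Phi-\min\Phi+2H\max|X|+H^2/L .
\end{equation}

For (i), put $b=\log K$ and $\Lambda=\log(4N)$. Then $b\le2\ell\le H\le1+2\ell$ and $b\le2\Lambda$. The hypothesis gives $L\ge16H^2\Lambda/b^2$, so $H/L\le1/8$ and $H^2/L\le b/8$. On $\cK$ we have $|\gamma|\le\cos\pi h\le e^{-\pi^2/(2R)}$, and hence
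\[
|\Phi|\le\frac1R\int_R^\infty e^{-\pi^2m/(2R)}\,dm=\frac2{\pi^2}e^{-\pi^2/2}<0.002 .
\]
By \eqref{eq:hoeffding} and a union bound, $\max|X|\le\sqrt{2\Lambda/L}$ with probability at least $1/2$. In that case the right-hand side of \eqref{eq:osc} is at most $0.004+b/\sqrt2+b/8\le b$.

For (ii), fix $\tau\in(0,1/4]$ with $8\sqrt{(d+1)\tau}+4\tau\le1/2$. If $L<1/\tau$ we may take $P=I$. Otherwise let $R=\lfloor e^{\tau L}\rfloor\le1/h$, so that $H\le2\tau L$. We claim that on $\cK$
\begin{equation}\label{eq:tail}
-\tfrac12\le\Phi\le1+\log\frac1{Rh^2}.
\end{equation}
If $\gamma\le0$, the series alternates and $|\Phi|\le1/2$. If $\gamma>0$, then $0\le\Phi\le1/(R(1-\gamma))$, which suffices when $R(1-\gamma)\ge1$. In the remaining case, $\gamma^m\ge1-m(1-\gamma)$ gives $\sum_{m\le R}\gamma^m/m\ge\log R-1$. Then $\Phi\le1-\log(R(1-\gamma))$, and \eqref{eq:tail} follows from $1-\gamma\ge h^2$.

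Divide $[0,\pi]^d$ into $R^{2d}$ equal cubes. Since $\log(4R^{2d})\le(2d+2)\tau L$, \eqref{eq:hoeffding} shows that for some outcome $|X|\le2\sqrt{(d+1)\tau}$ at all their centers. Every possible $v$ has $\|v\|_1\le R$, so $X$ changes by at most $\pi/R$ between a point of a cube and its center. Using $H\le R$, we get
\[
2H\max|X|+H^2/L\le\tau L\big(8\sqrt{(d+1)\tau}+4\tau\big)+2\pi\le\tau L/2+2\pi .
\]
Now \eqref{eq:osc}, \eqref{eq:tail} and $R\ge e^{\tau L}/2$ give $\kappa(PA_d)\le Ch^{-2}e^{-\tau L/2}$, and Lemma \ref{lem:eigs} completes the proof.
\end{proof}

By part (ii) and \eqref{eq:trivial}, the best gain grows exponentially with $L$ as long as $L\le\ell$. One might therefore expect $O(\ell)$ factors to remove the dependence on $h$ altogether. To show that they do not, we need two lemmas. The first is due to Alon \cite{Alon}, and we reproduce his short argument to fix the constants.

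\begin{lemma}[\cite{Alon}]\label{lem:alon}
Let $Z$ be a real $T\times T$ matrix with unit diagonal and with off-diagonal entries of modulus at most $\eta$, where $T^{-1/2}\le\eta\le1/4$. Then
\[
\operatorname{rank}Z\ge\frac{\log T}{36\,\eta^2\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
Let $D=\operatorname{rank}Z$ and $q=\lfloor\log T/(2\log(1/\eta))\rfloor\ge1$, so that $\eta^{2q}\ge1/T$. The entrywise $q$th power $Z_q$ of $Z$ has rank at most $\binom{D+q-1}{q}\le(e(D+q)/q)^q$. On the other hand,
\[
\operatorname{rank}Z_q\ge\frac{(\operatorname{tr}Z_q)^2}{\|Z_q\|_F^2}\ge\frac1{1/T+\eta^{2q}}\ge\frac{\eta^{-2q}}2 .
\]
Hence $D\ge q(\eta^{-2}/(2e)-1)\ge q\eta^{-2}/9$. Finally, $q\ge\log T/(4\log(1/\eta))$.
\end{proof}

The second lemma provides parallel arithmetic progressions of indices that avoid a given set of outliers.

\begin{lemma}\label{lem:prog}
Fix $d$ and $0<\delta<1$, and let $n$ be sufficiently large. Put
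\[
R_0=\lfloor n^{1-\delta}\rfloor+1,\qquad R_1=\lfloor n^{1-\delta/2}\rfloor,\qquad T=\lfloor n^{\delta/4}\rfloor .
\]
Let $E\subset\cK$ have at most $N^{1-\delta}$ elements, and call $k\in\Z^d$ \emph{good} if $k$ or $-k$ belongs to $\cK\setminus E$. There are good points $x\in\{1,\dots,R_0\}^d$ and $y\in\{R_1+1,\dots,2R_1\}^d$, and a vector $z\in\Z^d$, with the following property. For every $w\in\{0,x,y\}$ and every integer $t$ with $1\le|t|\le T$, the point $w+tz$ is good, and its coordinates have modulus between $2R_1|t|$ and $7R_1|t|$.
\end{lemma}

\begin{proof}
Both boxes have more than $|E|$ points, so $x$ and $y$ exist. For $z\in\{4R_1+1,\dots,5R_1\}^d$, the coordinates of $\operatorname{sign}(t)(w+tz)$ lie between $2R_1|t|$ and $7R_1|t|\le n$, so this point belongs to $\cK$. For each pair $(w,t)$ it lies in $E$ for at most $|E|$ choices of $z$. In total at most $6T|E|\le6n^{d-d\delta+\delta/4}<R_1^d$ choices are excluded.
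\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $s\ge1$, $K_0\ge3$ and $0<\delta<1$. There are positive constants $c,C,\eps_0,h_0$, depending only on these parameters, for which the following holds. Let $h\le h_0$ and $K=h^{-\eps}\ge2$ with $\eps\le\eps_0$. Suppose that all but at most $N^{1-\delta}$ eigenvalues of $PA_d$, counted with multiplicity, lie in an interval $[\lambda,K\lambda]$.

\noindent{\rm (i)} If $P=Q_1^{\pm1}\cdots Q_L^{\pm1}$, where each $Q_i$ is a positive definite stencil matrix with $s$ terms and $\kappa(Q_i)\le K_0$, then
\[
L\ge\frac{c\,\ell}{\eps^2\log^{ds+1}(1/\eps)} .
\]
{\rm (ii)} If $P=\prod_{i=1}^LM(v^{(i)},\alpha_i)$ is a product of mass factors, then
\begin{equation}\label{eq:lower-mass}
L\ge\frac{c\,\ell}{\eps^2\log(1/\eps)} .
\end{equation}
If in addition $L\le n^{\delta/9}$ and no factor is the identity, then
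\begin{equation}\label{eq:alpha}
\frac1L\sum_{i=1}^L\alpha_i\le C\eps^2\log(1/\eps).
\end{equation}
\end{theorem}

\begin{proof}
Throughout, $h_0$ and $\eps_0\le\delta/128$ are sufficiently small. Put $b=\log K=\eps\ell\ge\log2$. Let $f(k)$ be the logarithm of the eigenvalue of $P$ with index $k\in\cK$, and set $f(-k)=f(k)$. In case (ii) we extend $f$ to all of $\Z^d$ by its formula,
\begin{equation}\label{eq:f}
f(k)=\sum_{i=1}^L\log\Big(1-\frac{\alpha_i}3\big(1-c_{v^{(i)}}(\theta)\big)\Big),
\end{equation}
so that $-L\log3\le f\le f(0)=0$.

\medskip\noindent\emph{Reduction to a rank bound.}
Apply Lemma \ref{lem:prog} to the set $E$ of indices of the outlying eigenvalues. For good $k$ and $k'$, Lemma \ref{lem:eigs} gives
\begin{equation}\label{eq:profile}
\Big|f(k)-f(k')-2\log\frac{|k'|}{|k|}\Big|\le b+\log\frac{\pi^2}4\le b+1 .
\end{equation}
Let $w=x$ in case (i) and $w=0$ in case (ii). In both cases $f(w)\ge f(x)$, and so
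\begin{equation}\label{eq:W}
W:=f(w)-f(y)\ge2\log(R_1/R_0)-b-1\ge\delta\ell/2 .
\end{equation}
In contrast, for $1\le|t|\le T$,
\begin{equation}\label{eq:off}
|f(w+tz)-f(y+tz)|\le b+1+2\log(7/2)\le7b .
\end{equation}

Suppose that a real function $\tilde f$ is a linear combination of $D$ exponentials $k\mapsto e^{\ii\omega\cdot k}$, and that $|f-\tilde f|\le b/2$ at the points $w+tz$ and $y+tz$ for $|t|\le T$. Then
\[
G(t)=\tilde f(w+tz)-\tilde f(y+tz)
\]
is a combination of $D$ exponentials in $t$, so the matrix $(G(t-t'))_{t,t'=1}^T$ has rank at most $D$. Its diagonal entries equal $G(0)\ge W-b\ge W/2$. By \eqref{eq:off}, its other entries have modulus at most $8b$. Since $\log T\ge\delta\ell/5$, Lemma \ref{lem:alon} yields
\begin{equation}\label{eq:D}
D\ge\frac{c\,\ell}{\eta^2\log(1/\eta)}
\qquad\text{whenever}\qquad
\max\Big(\frac{16b}W,\,T^{-1/2}\Big)\le\eta\le\frac14 .
\end{equation}

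We obtain $\tilde f$ by treating each factor separately. Write the eigenvalues of a factor as a positive constant times $1+u(k)$, where $|u|\le\rho<1$, and replace $\log(1+u)$ by its Taylor polynomial of degree $q$. The error is at most $\rho^{q+1}/(1-\rho)$. For a stencil matrix with $s$ terms, $u$ is a Laurent polynomial of degree at most one in each of $ds$ variables of the form $e^{\ii v_j\theta_j}$. The Taylor polynomial is therefore a combination of at most $(2q+1)^{ds}$ exponentials, including the constant one.

\medskip\noindent\emph{Proof of {\rm (i)}.}
We may assume $L\le\ell/\eps^2=b/\eps^3$. On $\pm\cK$ we can take $\rho=(K_0-1)/(K_0+1)$ for every factor. A degree $q\le C\log(1/\eps)$ then makes the total error at most $b/2$, and gives $D\le CL\log^{ds}(1/\eps)$. The value $\eta=32\eps/\delta$ is admissible in \eqref{eq:D}, by \eqref{eq:W} and because $\eps\ge(\log2)/\ell\ge T^{-1/2}$. Hence $D\ge c\ell/(\eps^2\log(1/\eps))$, which proves (i).

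\medskip\noindent\emph{Proof of {\rm (ii)}.}
Delete the factors that equal the identity. The right-hand side of \eqref{eq:lower-mass} is $O(\ell^3)$, so we may also assume $L\le n^{\delta/9}\le\sqrt T$. We first show that
\begin{equation}\label{eq:sum-alpha}
\sum_{i=1}^L\alpha_i\le24W .
\end{equation}
If $m$ is not a multiple of $2(n+1)$, then $\sum_{j=1}^n\cos(\pi hmj)\in\{0,-1\}$. Each $v^{(i)}$ has such a coordinate, so the mean of $c_{v^{(i)}}$ over $\cK$ is at most $1/n$. By \eqref{eq:f},
\[
\sum_{k\in\cK\setminus E}-f(k)\;\ge\;\sum_{i=1}^L\frac{\alpha_i}3\Big(N-\frac Nn-2|E|\Big)\;\ge\;\frac N6\sum_{i=1}^L\alpha_i .
\]
For $k\in\cK\setminus E$ we have $|k|/|y|\le n^{\delta/2}$. Thus \eqref{eq:profile} and \eqref{eq:W} give $-f(k)\le W+\delta\ell+b+1\le4W$, and \eqref{eq:sum-alpha} follows.

In view of \eqref{eq:W} and \eqref{eq:sum-alpha}, both \eqref{eq:lower-mass} and \eqref{eq:alpha} follow from
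\begin{equation}\label{eq:goal}
L\ge\frac{c\,W}{\eps^2\log(1/\eps)} .
\end{equation}
To prove this we may assume $L\le W/\eps^2$. Put $\xi=W/b$. Then $\xi\ge\delta/(2\eps)$, which is as large as we wish if $\eps_0$ is small. In particular,
\[
L/b\le\xi/\eps^2\le4\xi^3/\delta^2\le\xi^4 .
\]
Also $\xi\le L\log3/\log2\le2\sqrt T$. So $\eta=16/\xi$ is admissible in \eqref{eq:D}, and
\begin{equation}\label{eq:D-lower}
D\ge\frac{c\,\ell\,\xi^2}{\log\xi}=\frac{c\,W\xi}{\eps\log\xi}.
\end{equation}

By \eqref{eq:factor}, for the $i$th factor we can take $s=1$ and $\rho=\alpha_i/2$, on all of $\Z^d$. Use the degree $q=7$ if $\alpha_i\le\xi^{-1/2}$, and $q=\lceil4\log_2\xi\rceil+2$ otherwise. In either case the error is at most $\xi^{-4}/4$, so the total error is at most $b/4$. By \eqref{eq:sum-alpha}, the second case occurs at most $24W\xi^{1/2}$ times. Therefore
\[
D\le15^dL+CW\xi^{1/2}\log^d\xi .
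\]
For large $\xi$ the last term is less than half of the right-hand side of \eqref{eq:D-lower}. Hence $L\ge cW\xi/(\eps\log\xi)$. Since $\xi/\log\xi$ is increasing for $\xi\ge e$ and $\xi\ge\delta/(2\eps)$, this gives \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:main}
There are $c,C,h_0>0$, depending only on $d$, such that \eqref{eq:main} holds for $h\le h_0$ and $2\le K\le1/h$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(i). For $\eps\le\eps_0$ the lower bound is \eqref{eq:lower-mass} with $\delta=1/2$. For $\eps_0<\eps\le1$, \eqref{eq:trivial} gives $3^L\ge1/(4h)$, so $L\ge\ell/2$, which suffices.
\end{proof}

Inequality \eqref{eq:alpha} shows that partial lumping is essential. Taking $\delta=1/2$ and a small fixed $\eps$, we see that for small $h$ every product of at most $n^{1/18}$ consistent mass factors ($\alpha_i=1$) has $\kappa(PA_d)\ge h^{-c}$, with $c>0$ depending only on $d$. The shortest product allowed by Theorem \ref{thm:upper}(i) has $\alpha$ of order $\eps^2$, so \eqref{eq:alpha} is also sharp up to its logarithm.

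For a fixed tolerance, the usual bound on the number of CG iterations is proportional to $\sqrt{\kappa(PA_d)}$ \cite{Saad}. If the factors are applied one at a time, the corresponding estimate of the work per unknown is $(L+1)\sqrt{\kappa(PA_d)}$. For the preconditioner of \cite{GH} this has order $1/h$. Since $\sqrt K/\log^2K$ is bounded away from zero for $K\ge2$, Corollary \ref{cor:main} shows that the minimum over all products of mass factors satisfies
\[
\frac{c\,\ell^3}{\log\ell}\;\le\;\min_P\,(L+1)\sqrt{\kappa(PA_d)}\;\le\;C\ell^3
\]
for small $h$.

\section{Examples}
\label{sec:examples}

The directions in \eqref{eq:random} are oblique and have irregular lengths. Two simple examples show why. Write $\mathbf 1=(1,\dots,1)$.

First, suppose that every direction is parallel to an axis. Then $P$ is a Kronecker product, and its eigenvalues $F(k)$ satisfy
\[
\prod_{j=1}^dF\big(\mathbf 1+(n-1)e_j\big)=F(n\mathbf 1)\,F(\mathbf 1)^{d-1}.
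\]
Forming the quotient of the corresponding products of eigenvalues of $PA_d$ gives
\[
\kappa(PA_d)\ge\frac{\kappa(A_d)+d-1}{d\,\kappa(A_d)^{1/d}} .
\]
This has order $h^{-1}$ in 2D and $h^{-4/3}$ in 3D, however many factors are used. The order in 2D is the one familiar from the alternating direction method with a single parameter \cite{Saad}.

Second, suppose that we imitate multigrid, and multiply the preconditioner of \cite{GH} by its dilations with steps $2h,4h,8h,\dots$. If all coordinates of $v$ are even, then $c_v$ takes the same value at the indices $\mathbf 1$ and $n\mathbf 1$. Only the original $d$ factors distinguish these two indices, so $\kappa(PA_d)\ge\kappa(A_d)/3^d$.

Dyadic dilations do succeed when the factors are allowed to be ill conditioned. In 1D this is suggested by the identity
\[
\prod_{j=0}^{J-1}\big(2+2\cos(2^j\theta)\big)=\frac{1-\cos(2^J\theta)}{1-\cos\theta},
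\]
which underlies cyclic reduction \cite{Hockney}. In higher dimensions the ratio of the symbols of the Laplacian at $2\theta$ and at $\theta$ is not a polynomial. Such ratios occur as refinement symbols of polyharmonic B-splines; see \cite{Rabut} for these splines. We split a regularized ratio into a small stencil and a smooth positive remainder. The result shows that, in every dimension, the bound on $\kappa(Q_i)$ in Theorem \ref{thm:lower}(i) cannot be dropped, even when no inverses are used.

\begin{theorem}\label{thm:ill}
For every $d\ge1$ and $0<\nu<1$ there are constants $s,K,C$ such that, for all small $h$, some product $P$ of at most $C\ell^{1+\nu}$ positive definite stencil matrices with $s$ terms satisfies $\kappa(PA_d)\le K$. Conversely, for any fixed $d,s,K$ and small $h$, every such product has at least $c\ell$ factors.
\end{theorem}

\begin{proof}
Choose an integer $r>d/2$ with $d/(2r-d)\le\nu/2$. The power series $4\arcsin^2x=\sum_{i\ge1}a_ix^{2i}$ has positive coefficients, with $a_1=4$. Put
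\[
B(\theta)=\sum_{j=1}^d\sum_{i=1}^ra_i\sin^{2i}(\theta_j/2).
\]
Then $B(\theta)=|\theta|^2+O(|\theta|^{2r+2})$ near the origin, and
\begin{equation}\label{eq:B}
4\sum_{j=1}^d\sin^2(\theta_j/2)\le B(\theta)\le|\theta|^2\qquad\text{on }[-\pi,\pi]^d .
\end{equation}
For $0<\mu\le1$ define
\[
p_\mu(\theta)=B(2\theta)+4\mu+\prod_{j=1}^d\cos^{2r+2}(\theta_j/2),
\qquad
\chi_\mu(\theta)=\log\frac{B(2\theta)+4\mu}{(B(\theta)+\mu)\,p_\mu(\theta)} .
\]
The function $p_\mu$ is positive and is a combination of the $c_v$ with $0\le v_j\le2r$. So $p_\mu(2^j\theta)$ gives the eigenvalues of a positive definite stencil matrix with $s=(2r+1)^d$ terms.

Let $J=\lfloor\log_2(1/h)\rfloor$ and $\mu_j=4^{j-J}$. By telescoping,
\begin{equation}\label{eq:telescope}
\prod_{j=0}^{J-1}p_{\mu_j}(2^j\theta)\,e^{\chi_{\mu_j}(2^j\theta)}=\frac{B(2^J\theta)+1}{B(\theta)+4^{-J}} .
\end{equation}
The numerator lies in $[1,1+d\pi^2]$. For $k\in\cK$ we have $4^{-J}\le4h^2\le h^2a(k)$, so by \eqref{eq:B} the denominator lies between $h^2a(k)$ and $(1+\pi^2/4)h^2a(k)$. It remains to replace the exponentials in \eqref{eq:telescope} by stencils, changing the logarithm of the product by $O(1)$.

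We claim that the derivatives of $\chi_\mu$ of orders $0,\dots,2r$ are bounded uniformly in $\mu$. This is clear outside any neighborhood of $\pi\Z^d$. Near $\theta_0=0$, the function $p_\mu$ is bounded away from zero, and
\[
\frac{B(2\theta)+4\mu}{B(\theta)+\mu}=4+\frac{B(2\theta)-4B(\theta)}{B(\theta)+\mu}.
\]
Near $\theta_0\in\pi\Z^d\setminus2\pi\Z^d$, the function $B(\theta)+\mu$ is bounded away from zero, and
\[
\frac{p_\mu(\theta)}{B(2\theta)+4\mu}=1+\frac{\prod_j\cos^{2r+2}(\theta_j/2)}{B(2\theta)+4\mu}.
\]
Put $\sigma=(|\theta-\theta_0|^2+\mu)^{1/2}$, and consider the last fraction in either display. Its numerator vanishes to order at least $2r+2$ at $\theta_0$, so its derivatives of order $i$ are $O(\sigma^{2r+2-i})$. Its denominator is at least $c\sigma^2$ and has derivatives of order $i$ that are $O(\sigma^{2-i})$. By the quotient rule, the derivatives of the fraction of order $i\le2r$ are $O(\sigma^{2r-i})=O(1)$. The fraction itself is $O(|\theta-\theta_0|^{2r})$, so its modulus is at most $1/2$ on a fixed neighborhood of $\theta_0$. Taking logarithms proves the claim.

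Since $\chi_\mu$ is periodic and even in each variable, it follows that
\[
\chi_\mu=\sum_{v\ge0}t_{\mu,v}\,c_v,\qquad |t_{\mu,v}|\le C(1+|v|)^{-2r}.
\]
Keep the terms with $\|v\|_\infty\le\ell^{1/(2r-d)}$. There are $O(\ell^{\nu/2})$ of them, and the error is $O(1/\ell)$. Over the $J$ levels the total error is $O(1)$, and we are left with $O(\ell^{1+\nu/2})$ functions of the form $e^{tc_v(\theta)}$, with $|t|\le C$.

In each of these, replace the exponential by its Taylor polynomial of even degree $2q$. For some $q=O(\log\ell)$ the relative error is at most $\ell^{-2}$, so the total error in the logarithm is again $O(1)$. A Taylor polynomial of $e^x$ of even degree is positive on the real line, and hence is a product of $q$ positive quadratics. Because $C_v^2=\bigotimes_j\frac12(I+C_{2v_j})$, a positive quadratic evaluated at $tC_v$ is a positive definite stencil matrix with $2^d\le s$ terms. The total number of factors is $O(\ell^{1+\nu/2}\log\ell)=O(\ell^{1+\nu})$.

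For the converse, the eigenvalue $F(k)$ of a product of $L$ factors is a combination of at most $3^{dsL}$ exponentials in $k$. Apply Lemma \ref{lem:prog} with $\delta=1/2$ and $E$ empty. For $1\le|t|\le T$ and small $h$,
\[
0<\frac{F(x+tz)}{F(x)}\le K\Big(\frac{R_0}{R_1}\Big)^2\le T^{-1/2}.
\]
Lemma \ref{lem:alon}, applied to the matrix with entries $F(x+(t-t')z)/F(x)$, gives $3^{dsL}\ge T/18$. Hence $L\ge c\ell$.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

On the uniform mesh in the cube, the constant gain found in \cite{GH} can be improved all the way to a condition number of $2$, using only multiplications by mass factors. The number of factors required is $\log^{3+o(1)}(1/h)$, and no other well-conditioned stencil matrices with a bounded number of terms lower that exponent. These products are thus asymptotically much cheaper than a single mass matrix by the usual CG estimate, but they are more expensive than multigrid or the fast sine transform. Our lower bounds concern the spectrum of the preconditioned operator and constant stencils. They do not address variable-coefficient factors, or the iteration count for a particular right-hand side.

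We have not removed the factor $\log(2/\eps)$ in \eqref{eq:main}. It comes entirely from Lemma \ref{lem:alon}, where it is the gap between Alon's bound and the random construction of rank $O(\eta^{-2}\log T)$. We also leave open whether Theorem \ref{thm:ill} holds with $\nu=0$ for $d\ge2$.

\end{document}
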